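\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\newcommand{\ket}[1]{\left|#1\right\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rmin}{r_{\min}}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem{datainput}{Data Input}

\title{Quantum Online Portfolio Optimization\\ with Grover Iterations Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online portfolio optimization asks for a trading strategy that competes with the best constant
portfolio of $n$ assets over $T$ days. Lim and Rebentrost showed that a quantum computer can do
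this with a run time that scales as $\sqrt n$ and a transaction cost bounded independently of $n$.
We give a short proof of their theorem by way of a simpler algorithm. Its weights follow a linear
update driven by the return actually earned, and they are never normalized. We show that their sum
nevertheless stays between $1/2$ and $2$ with high probability. This one invariant yields the
regret bound, and it lets a fixed number of Grover iterations sample the portfolio exactly. No
maximum finding, norm estimation, inner product estimation or multi-sampling routine is needed, and
the bounds on regret, run time and transaction cost all improve.
\end{abstract}

\section{Introduction}

\subsection{Online optimization}
An online algorithm commits to each decision before it sees the data on which that decision is
scored. Its regret is its shortfall against the best fixed decision in hindsight. Multiplicative
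weights methods achieve small regret by keeping a weight for each of $n$ options and rescaling it
after every round \cite{AHK}. Their quantum versions evaluate the weights in superposition instead
of storing them. Much of the work then goes into finding the scale of a vector that is never
written down.

\subsection{Portfolio optimization}
In online portfolio selection \cite{Cover}, the options are assets and the score is the logarithm
of wealth. Helmbold \textit{et al.} \cite{HSSW98} treated this problem with the exponentiated
gradient update, which takes $O(n)$ time per day. Lim and Rebentrost \cite{LR} quantized their
algorithm. The main result of Ref.~\cite{LR}, Theorem~4, provides a quantum algorithm with the
guarantees in the first row of Table~\ref{tab}. The proof combines a relative entropy analysis of
an update with two kinds of error, a comparison between sampled and full portfolios, and five
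quantum subroutines: maximum finding, norm estimation, approximate state preparation, inner product
estimation and multi-sampling.

\subsection{Our work}
We obtain these guarantees in the same model, for all values of the parameters, and with the same
learning rate and form of output (Theorem~\ref{main}). Each day we buy a random sample of assets,
and we update each weight linearly according to how its asset did relative to that sample. The
proof revolves around the sum $Z$ of the weights and has three steps.
\begin{enumerate}
\item If $Z\le 2$ at the end, then the portfolios actually held have small regret
(Lemma~\ref{regret}).
\item With high probability, $Z\in[1/2,2]$ throughout (Lemma~\ref{mass}).
\item If $Z\in[1/2,2]$, then about $\sqrt n/2$ Grover iterations give an exact sample with constant
probability (Lemma~\ref{sampler}).
\end{enumerate}
The only results we import are Hoeffding's lemma and the rotation formula for Grover iterations.

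\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|l|c|c|c|}
\hline
Result & Regret & Run time & Transaction cost\\
\hline
\cite[Theorem 4]{LR} & $\frac{12}{\rmin}\sqrt{\frac{\log n}{2T}}$
& $\tilde O\left(T^3\sqrt{\frac{n}{\rmin}}\log^{1.5}\frac1\delta\right)$
& $O\left(T^2C\log\frac T\delta\right)$\\
\hline
Theorem~\ref{main} & $\frac{5}{\rmin}\sqrt{\frac{\log n}{2T}}$
& $O\left(T^2m\sqrt n\log\frac1\delta\right)$
& $O\left(TmC\log\frac1\delta\right)$\\
\hline
\end{tabular}
\caption{Guarantees with success probability at least $1-3\delta$. Here
$m=\min\{T,\sqrt{T\log n}\}\le T$, price relatives are at least $\rmin$, and one purchase costs
$C$.}
\label{tab}
\end{table}

Part of the simplification comes from changing the algorithm. For readers interested in the
particular update of Ref.~\cite{LR}, Appendix~\ref{original} derives its regret bound by the
argument of Lemma~\ref{regret}. Theorem~\ref{main} does not depend on that appendix.

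\subsection{Related work}
The linear update, with the exact return of the full portfolio, is the $EM_\eta$ rule of Helmbold
\textit{et al.} \cite{HSSW97} and the Soft-Bayes rule of Orseau, Lattimore and Legg \cite{OLL}. In
that form it is known to conserve the total weight exactly. It is an instance of the Prod algorithm
of Cesa-Bianchi, Mansour and Stoltz \cite{CMS}, and Lemma~\ref{regret} is their argument. Driving
multiplicative weights by samples from the weights goes back at least to Grigoriadis and Khachiyan
\cite{GK}.

Our sampling circuit is Grover's \cite{Grover}. Samplers of this type need a bound on the weights,
which is commonly obtained by maximum finding, as in the algorithm for zero-sum games of
Ref.~\cite{vAG} and in Hamoudi's simple multi-sampling algorithm \cite{Hamoudi}. The closest
precedent for our approach is due to Izdebski and de Wolf \cite{IdW}. They simplified quantum
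boosting by starting from a different classical algorithm, and they pointed out that measurement
normalizes the weights for free. What we add is that the linear update nearly conserves the total
weight when it is fed the sampled return, and that this suffices for both the regret bound and the
sampler.

\section{Preliminaries}

\subsection{Notations}
Let $[n]=\{1,\dots,n\}$, where $n\ge2$, since a single asset leaves nothing to choose. Logarithms
are natural, and $\ket{\bar0}$ is an all-zero register. We use the elementary inequalities
\begin{equation}\label{logs}
\log x\le x-1\quad(x>0),\qquad\qquad \log(1+z)\ge z-z^2\quad(|z|\le1/2).
\end{equation}

\subsection{The computational model}
We work in the circuit model of Ref.~\cite{LR}, which disregards numerical precision. Unit time is
charged for an elementary gate, a call to an input oracle or its inverse, an arithmetic operation,
and a one-qubit rotation controlled by a stored number. It takes $O(\log n)$ gates to prepare the
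uniform superposition over $[n]$, or to reflect about $\ket{\bar0}$ on $O(\log n)$ qubits.

\section{The online portfolio optimization framework}
On day $t\in[T]$ the investor chooses a portfolio $p^{(t)}$. A vector $\rho^{(t)}$ of price
relatives is then revealed, and the wealth is multiplied by $p^{(t)}\cdot\rho^{(t)}$. We keep the
three assumptions of Ref.~\cite{LR}.

\begin{assumption}
A portfolio is a probability vector in $\mathbb R^n$, so short positions are excluded.
\end{assumption}
\begin{assumption}
Each purchase of an asset costs $C\ge0$, whatever its size.
\end{assumption}
\begin{assumption}
All price relatives lie in $[\rmin,1]$, where $\rmin\in(0,1]$ is known.
\end{assumption}

An adversary may choose $\rho^{(t)}$ as a function of the investor's choices on earlier days, but
does not see the random draws of day $t$. The regret is $LS^*-LS$, where
\[
LS=\frac1T\sum_{t=1}^T\log\big(p^{(t)}\cdot\rho^{(t)}\big),\qquad
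LS^*=\max_{\text{portfolios }u}\ \frac1T\sum_{t=1}^T\log\big(u\cdot\rho^{(t)}\big).
\]
Every strategy satisfies the trivial bound
\begin{equation}\label{trivial}
LS^*-LS\le\log\frac1{\rmin}\le\frac1{e\,\rmin}.
\end{equation}
Fix $\delta\in(0,1/3)$ and set
\begin{equation}\label{params}
\gamma=\sqrt{\frac{8\log n}{T}},\qquad \eta=\rmin\gamma,\qquad
s=\left\lceil32\gamma T\log\frac1\delta\right\rceil.
\end{equation}
In the three lemmas below we assume $T\ge32\log n$, that is, $\gamma\le1/2$. Shorter horizons will
be covered by Eq.~\eqref{trivial}.

\subsection{A sampling-based algorithm with a linear update}
We first study Algorithm~\ref{alg}, in which exact samples are taken for granted.

\begin{algorithm}[H]
\caption{Sampling-based portfolio optimization with a linear update}
\label{alg}
\begin{algorithmic}[1]
\Require $n$, $T$, $\eta$, $s$.
\State Let $q^{(1)}=(1/n,\dots,1/n)$. Write $Z^{(t)}=\sum_iq_i^{(t)}$ and $w^{(t)}=q^{(t)}/Z^{(t)}$.
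\For{$t=1$ to $T$}
\State Draw $i_1,\dots,i_s$ independently from $w^{(t)}$.
\State Put a fraction $1/s$ of the wealth into each of $i_1,\dots,i_s$.
\State When $\rho^{(t)}$ is revealed, record the return
$Y^{(t)}=\frac1s\sum_{\ell=1}^s\rho^{(t)}_{i_\ell}$.
\State Define $q_i^{(t+1)}=q_i^{(t)}\big(1+z_i^{(t)}\big)$, where
$z_i^{(t)}=\eta\big(\rho_i^{(t)}/Y^{(t)}-1\big)$.
\EndFor
\Ensure $LS=\frac1T\sum_{t=1}^T\log Y^{(t)}$.
\end{algorithmic}
\end{algorithm}

Whichever indices are drawn, $Y^{(t)}\in[\rmin,1]$. Hence $|z_i^{(t)}|\le\gamma\le1/2$, and the
weights are positive. The first lemma involves no probability.

\begin{lem}[Bounded weight gives small regret]\label{regret}
If $Z^{(T+1)}\le2$, then $LS^*-LS\le\frac5{\rmin}\sqrt{\frac{\log n}{2T}}$.
\end{lem}
\begin{proof}
For each $i$ we have $\prod_t(1+z_i^{(t)})=nq_i^{(T+1)}\le2n$. By Eq.~\eqref{logs},
\[
\sum_{t=1}^Tz_i^{(t)}\le\log(2n)+T\gamma^2\le10\log n.
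\]
So for every portfolio $u$, again by Eq.~\eqref{logs},
\[
\frac1T\sum_{t=1}^T\log\frac{u\cdot\rho^{(t)}}{Y^{(t)}}
\le\frac1{\eta T}\sum_{t=1}^Tu\cdot z^{(t)}
\le\frac{10\log n}{\eta T}=\frac5{\rmin}\sqrt{\frac{\log n}{2T}}.\qedhere
\]
\end{proof}

\subsection{Stability of the total weight}
Let $I^{(t)}=w^{(t)}\cdot\rho^{(t)}$, a number that appears only in the analysis. Summing the
update over $i$ gives
\begin{equation}\label{step}
Z^{(t+1)}-Z^{(t)}=\eta Z^{(t)}\,\frac{I^{(t)}-Y^{(t)}}{Y^{(t)}}.
\end{equation}
Since $Y^{(t)}$ has mean $I^{(t)}$, these steps are small and almost unbiased. We can therefore use
the exponential moment argument of Hoeffding and Azuma \cite{Hoeffding,Azuma}.

\begin{lem}[The weight stays bounded]\label{mass}
With probability at least $1-2\delta$, Algorithm~\ref{alg} has $Z^{(t)}\in[1/2,2]$ for all
$t\in[T+1]$.
\end{lem}
\begin{proof}
Let $\Delta_t=Z^{(t+1)}-Z^{(t)}$ if $Z^{(1)},\dots,Z^{(t)}\in[1/2,2]$, and let $\Delta_t=0$
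otherwise. As $Z^{(1)}=1$, leaving the interval forces $|\sum_t\Delta_t|>1/2$.

Condition on the days before $t$ and on $\rho^{(t)}$, and drop the index $t$. Then $Y$ is an
average of $s$ independent $[0,1]$-valued variables of mean $I$, so $\E(I-Y)^2\le I/s$. By
Eq.~\eqref{step}, the bound $Y\ge\rmin$ and the identity
$\frac{I-Y}{Y}=\frac{I-Y}{I}+\frac{(I-Y)^2}{IY}$, we have
\[
|\Delta|\le2\gamma|I-Y|\qquad\text{and}\qquad0\le\E\Delta\le2\gamma/s.
\]
Put $\lambda=4\log\frac1\delta\ge4$, so that $1+\lambda\gamma\le\lambda$ and
$s\ge8\lambda\gamma T$. Every real $x$ satisfies $e^x-x\le2\cosh x-1\le\cosh2x$. Together with
Hoeffding's lemma (Fact~\ref{hoeffding}), this gives
\[
\E e^{\pm\lambda\Delta}
\le\frac{2\lambda\gamma}{s}+\E\cosh\big(4\lambda\gamma(I-Y)\big)
\le\frac{2\lambda\gamma}{s}+e^{2\lambda^2\gamma^2/s}
\le e^{2\lambda\gamma(1+\lambda\gamma)/s}
\le e^{\lambda/(4T)}.
\]
Applying this conditional bound for $t=T,\dots,1$ yields
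$\E\exp(\pm\lambda\sum_t\Delta_t)\le e^{\lambda/4}$. By Markov's inequality,
$\mathbb P\big[|\sum_t\Delta_t|>1/2\big]\le2e^{\lambda/4-\lambda/2}=2\delta$.
\end{proof}

\subsection{The quantum online portfolio optimization algorithm}
It remains to draw the samples. The input is accessed as in Ref.~\cite{LR}.

\begin{datainput}\label{input}
From the end of day $t$ onwards, the algorithm may call a unitary that maps $\ket i\ket{\bar0}$ to
$\ket i|\rho_i^{(t)}\rangle$ for every $i\in[n]$.
\end{datainput}

Only the returns $Y^{(1)},Y^{(2)},\dots$ are kept from one day to the next. From them, the weight
\begin{equation}\label{product}
q_i^{(t)}=\frac1n\prod_{t'<t}\left(1-\eta+\eta\,\frac{\rho_i^{(t')}}{Y^{(t')}}\right)
\end{equation}
can be computed reversibly, in superposition over $i$, in time $O(T)$.

\begin{lem}[Bounded weight gives exact samples]\label{sampler}
There is a quantum procedure that on day $t$ returns $s$ indices in time $O(sT\sqrt n)$. If
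$Z^{(t)}\in[1/2,2]$, it returns each tuple $(i_1,\dots,i_s)$ with probability at least
$(1-e^{-s})\prod_\ell w^{(t)}_{i_\ell}$.
\end{lem}
\begin{proof}
Let $a_i=\min\{q_i^{(t)}/2,1\}$. Prepare the uniform superposition, compute $a_i$ by
Eq.~\eqref{product}, rotate a flag qubit, and uncompute. This is a circuit $A$ of size
$O(T+\log n)=O(T)$ with
\[
A\ket{\bar0}=\frac1{\sqrt n}\sum_{i=1}^n\ket i\big(\sqrt{a_i}\ket1+\sqrt{1-a_i}\ket0\big).
\]
Let $k$ be the largest odd integer not exceeding $\sqrt n$, so $3k\ge k+2>\sqrt n$. A \emph{trial}
applies $(k-1)/2$ Grover iterations to $A\ket{\bar0}$ and measures, and it succeeds if the flag is
$1$. Run $160s$ trials and return the indices of the first $s$ successes, or $(1,\dots,1)$ if there
are fewer. This takes time $O(sT\sqrt n)$.

Suppose $Z^{(t)}\in[1/2,2]$. Then $a_i=q_i^{(t)}/2$ for all $i$, so the part of $A\ket{\bar0}$ with
flag $1$ is
\[
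\sin\theta\sum_{i=1}^n\sqrt{w_i^{(t)}}\ket i\ket1,\qquad\text{where }\theta\in[0,\pi/2]
\text{ and }\sin^2\theta=\frac{Z^{(t)}}{2n}\in\left[\frac1{4n},\frac1n\right].
\]
From $\sin\theta\le\theta\le\frac\pi2\sin\theta$ we get $1/6\le k\theta\le\pi/2$. By the rotation
formula (Fact~\ref{grover}), a trial succeeds with probability
$\sin^2(k\theta)\ge\sin^2(1/6)>1/40$. Moreover, given all the flags, the indices of the successful
trials are independent with law exactly $w^{(t)}$. Finally, the number $S$ of successes satisfies
$\mathbb P[S<s]\le2^s\,\E2^{-S}\le2^s(1-1/80)^{160s}\le e^{-s}$.
\end{proof}

\begin{algorithm}[H]
\caption{Quantum online portfolio optimization}
\label{qalg}
\begin{algorithmic}[1]
\Require $n$, $T$, $\rmin$, $\delta$, and Data Input~\ref{input}.
\State If $T<32\log n$, hold asset $1$ on every day.
\State Otherwise run Algorithm~\ref{alg} with the parameters in Eq.~\eqref{params}, keeping the
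weights implicit and drawing the indices by Lemma~\ref{sampler}.
\Ensure The average $LS$ of the logarithms of the $T$ returns earned.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Quantum online portfolio optimization]\label{main}
Let $\delta\in(0,1/3)$ and $m=\min\{T,\sqrt{T\log n}\}$. With probability at least $1-3\delta$,
Algorithm~\ref{qalg} achieves
\[
LS^*-LS\le\frac5{\rmin}\sqrt{\frac{\log n}{2T}}.
\]
Every run takes time $O\big(T^2m\sqrt n\log\frac1\delta\big)$ and has transaction cost
$O\big(TmC\log\frac1\delta\big)$. In particular, these are
$O\big(T^3\sqrt{n/\rmin}\,\log^{1.5}\frac1\delta\big)$ and $O\big(T^2C\log\frac T\delta\big)$,
respectively.
\end{theorem}
\begin{proof}
If $T<32\log n$, the claimed bound exceeds $5/(8\rmin)$ and follows from Eq.~\eqref{trivial}. The
run time is then $O(T\log n)$ and the transaction cost is at most $TC$.

Otherwise $s=O(m\log\frac1\delta)$, the run time is $O(T^2s\sqrt n)$ by Lemma~\ref{sampler}, and
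the transaction cost is at most $TsC$. Call a sequence of $T$ daily samples \emph{good} if it keeps
$Z^{(1)},\dots,Z^{(T+1)}$ in $[1/2,2]$. Good sequences satisfy the regret bound by
Lemma~\ref{regret}, and under Algorithm~\ref{alg} they have total probability at least $1-2\delta$
by Lemma~\ref{mass}. By Lemma~\ref{sampler}, each good sequence is at least $(1-e^{-s})^T$ times as
likely under Algorithm~\ref{qalg} as under Algorithm~\ref{alg}. This factor is at least $1-\delta$,
because $s\ge2\sqrt T\log\frac1\delta\ge\log\frac T\delta$. The success probability is therefore at
least $(1-\delta)(1-2\delta)\ge1-3\delta$.
\end{proof}

\section{Discussion and conclusion}
Two choices account for the short proof. The first is to divide by the return that was earned. This
number is known exactly, so no inner product has to be estimated, and Lemma~\ref{regret} speaks
directly about the sampled portfolio. The second is to update linearly. The total weight then obeys
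the identity \eqref{step}, which tells us its scale in advance and fixes the number of Grover
iterations. The errors of different days largely cancel, so $O(\sqrt{T\log n}\log\frac1\delta)$
samples per day are enough, and we can afford to draw them one at a time.

Like Ref.~\cite{LR}, we do not count the cost of building the price oracles or of finite precision.
We have not optimized the constants, and we do not claim that the dependence on $T$ or $\rmin$ is
the best possible.

\appendix
\section{Two standard facts}

\begin{fact}[Hoeffding's lemma \cite{Hoeffding}]\label{hoeffding}
Let $Y$ be the average of $s$ independent random variables with values in an interval of length
$d>0$. Then $\E e^{b(Y-\E Y)}\le e^{b^2d^2/(8s)}$ for all real $b$. Consequently,
$\mathbb P[\E Y-Y>\epsilon]\le e^{-2s\epsilon^2/d^2}$ for all $\epsilon>0$.
\end{fact}

\begin{fact}[Rotation formula {\cite[Section 2]{BHMT}}]\label{grover}
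Let $A$ be a unitary with
$A\ket{\bar0}=\sin\theta\ket{\psi_1}\ket1+\cos\theta\ket{\psi_0}\ket0$ for unit vectors
$\ket{\psi_0},\ket{\psi_1}$. The Grover iteration is $G=-AS_0A^{-1}S_1$, where $S_0$ flips the sign
of $\ket{\bar0}$ and $S_1$ flips the sign of the states whose last qubit is $1$. For every odd
$k\ge1$,
\[
G^{(k-1)/2}A\ket{\bar0}=\sin(k\theta)\ket{\psi_1}\ket1+\cos(k\theta)\ket{\psi_0}\ket0.
\]
\end{fact}

\section{The original exponential update}\label{original}
Keep $\gamma$ and $\eta$ from Eq.~\eqref{params}, and put
$R=\frac1{\rmin}\sqrt{\frac{\log n}{2T}}=\frac{\gamma}{4\rmin}$. If $\gamma>1/8$ or $\rmin=1$, the
regret bound $12R$ of Ref.~\cite{LR} follows from Eq.~\eqref{trivial}, so assume $\gamma\le1/8$ and
$\rmin<1$.

When its subroutines perform as specified, Algorithm~4 of Ref.~\cite{LR} invests equally in
$s\ge2T(1-\rmin)^2\log\frac T\delta$ independent samples from
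\[
w_i^{(t)}\propto\exp\Big(\eta\sum_{t'<t}\rho_i^{(t')}/\tilde I^{(t')}\Big).
\]
Here $\tilde I^{(t)}$ is an estimate of $I^{(t)}=w^{(t)}\cdot\rho^{(t)}$. The prescribed relative
errors are $\gamma^2$ for the norm and $3\gamma/4$ for the inner product. They place
$x_t=I^{(t)}/\tilde I^{(t)}$ between $\frac{1-\gamma^2}{1+3\gamma/4}$ and
$\frac{1+\gamma^2}{1-3\gamma/4}$, and so $|x_t-1|\le\gamma$.

\begin{prop}
For this strategy, the probability that $|x_t-1|\le\gamma$ for all $t$ and yet $LS^*-LS>8R$ is at
most $\delta$.
\end{prop}
\begin{proof}
Let $Y^{(t)}$ be the return earned. By Fact~\ref{hoeffding} and a union bound, except with
probability $\delta$, every day has $I^{(t)}-Y^{(t)}\le1/(2\sqrt T)$ and hence
$\log(I^{(t)}/Y^{(t)})\le R$.

Suppose $|x_t-1|\le\gamma$ for all $t$, and let
$z_i^{(t)}=\eta(\rho_i^{(t)}-I^{(t)})/\tilde I^{(t)}$. Then $w^{(t)}\cdot z^{(t)}=0$ and
$|z_i^{(t)}|\le9\gamma/8$. Set $q_i^{(1)}=1/n$ and
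$q_i^{(t+1)}=q_i^{(t)}\exp(z_i^{(t)}-\frac32\gamma^2)$, so that $q^{(t)}$ is proportional to
$w^{(t)}$. Each multiplier is at most $1+z_i^{(t)}$ by Eq.~\eqref{logs}, so the total weight never
exceeds $1$. Therefore $\sum_tz_i^{(t)}\le\log n+\frac32T\gamma^2=13\log n$ for each $i$. For every
portfolio $u$, Eq.~\eqref{logs} also gives
\[
\log\frac{u\cdot\rho^{(t)}}{I^{(t)}}
\le\frac{u\cdot\rho^{(t)}}{\tilde I^{(t)}}-1-\log x_t
=\frac{u\cdot z^{(t)}}{\eta}+(x_t-1-\log x_t)
\le\frac{u\cdot z^{(t)}}{\eta}+\gamma^2.
\]
Averaging over $t$, the regret is at most
$\frac{13\log n}{\eta T}+\gamma^2+R\le\frac{13}2R+\frac12R+R=8R$.
\end{proof}

\end{document}
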